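# Asymptotically optimal recovery from an unannounced departure in gossip MAX-consensus on complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the computation of a maximum in an open multi-agent system in which uniformly random pairs of agents interact and agents leave without notice. We determine how fast such a system can forget a departed maximum, up to a factor arbitrarily close to one when the number $N$ of remaining agents is large. If a static system may be wrong with probability $\epsilon\le 1/100$, the optimal time to recover from a single departure after a quiet period is $N\ln N+\frac N2\ln\frac1\epsilon$ interactions. If errors must almost surely stop, it is $\frac N2\ln T$ for a departure at time $T$, for most large $T$. Our algorithms need no bound on the system size, but use unbounded variables and one random number per agent. The lower bounds hold even with identifiers and a known size.

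## I. Introduction

Agreeing on the largest of the values held by a group of agents is a basic task in distributed estimation and coordination. In a fixed group, it suffices that two agents who meet keep the larger of their estimates [2]. In an *open* system, the agent with the largest value may disappear, and the others must then decide whether it has left or has merely been silent. Deciding early causes spurious resets, while deciding late keeps a wrong value in circulation.

Abdelrahim, Hendrickx and Heemels [1] studied this problem for pairwise gossip on a complete graph. Their Theorem 1 gives almost sure eventual correctness when departures are announced. Without announcements, their Theorem 2 gives correctness with probability $1-\epsilon$. It uses a timeout tuned to a bound on the system size, and states no recovery time. They ask whether spurious resets can be avoided, and whether the size bound can be dropped without making the system ever slower.

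In this paper we answer both questions and find the leading constants of the resulting trade-offs. We keep the complete graph, assume no announcements and no size bound, and fix any $\eta\in(0,1]$.

When an error probability $\epsilon$ is tolerated, no slowdown is needed. Our first algorithm recovers from any history in $O(N\ln(N/\epsilon))$ steps. For large $N$, it recovers from a single departure after a quiet period in $(1+\eta)(N\ln N+\frac N2\ln\frac1\epsilon)$ steps (Theorem 1).

Our second algorithm is almost surely eventually correct, which [1] obtains only with announcements. If the last change occurs by time $T$, it settles within $(1+\eta)\frac N2\ln (T+2)+O(N\ln N)$ steps with probability $1-O(1/N)$ (Theorem 2). Theorem 3 shows that the leading constants are optimal in both cases. In particular, eventual correctness forces a logarithmic slowdown.

Dynamic MAX-consensus with synchronous communication is studied in [3], and growing cut-offs on the age of information appear in [4]. The closest results concern population protocols, which have the same interactions as [1]. Given a polynomial bound on $N$, a source can be detected in $O(N\ln N)$ steps [5]. Under the same assumption, a leader can be elected in $O(\tau N\ln N)$ steps and kept for $\Omega(N^\tau)$ steps [6], and this order is optimal [7]. Unknown and changing sizes are treated in [8], [9]. Doty and Graeber [10] recently obtained exact counting in $O(N\ln N)$ expected steps from any state, with polynomial holding time and optimal memory. Recovery in a time of this *order*, independently of the past, is thus already known for counting. These works do not determine leading constants, and their outputs are held only for a finite time.

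Our main tool is a clock in which two interacting agents both adopt the *sum* of their readings. Its logarithm measures time accurately enough to preserve leading constants. The other ingredients have clear precedents. Stamped heartbeats are used in [11], and lists of undominated entries and size estimation by the smallest random label in [12]. Our test that the system is small, based on repeated matches of young labels, uses the same idea as [10]. Lower bounds based on a silent agent appear in [7].

Sections II and III give the notation and the model. Sections IV and V treat the two correctness requirements, Section VI proves the lower bounds, and Section VII concludes.

## II. Notation

Fix $\eta\in(0,1]$ and set
$$\gamma=\frac{\eta}{100},\quad \lambda=1-\gamma,\quad B=\lceil 10/\gamma\rceil+1,\quad r=2B+12,\quad p=\lceil (B+5)/\gamma\rceil .$$
The letter $C$ denotes sufficiently large constants that depend only on $\eta$ and may change from line to line. "Large $N$" means $N$ above such a constant. Step $t$ leads from time $t$ to time $t+1$, and $\mathcal F_t$ is the history up to time $t$.

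## III. Problem statement

At each step, an agent joins, or an agent leaves, or two distinct agents interact. The interacting pair is uniform among the agents present and independent of the past. At least two agents are always present. Agent $i$ has a constant value $x_i\in\mathbb R$ and an estimate $y_i(t)$ of $\mathrm{MAX}(t)$, the largest value among the agents present. The values and the schedule of arrivals and departures are arbitrary, but fixed in advance and unknown to the agents.

A leaving agent sends no message, and agents cannot read $t$. Their states change only in interactions, as a function of the two states and possibly of fresh random bits.

**Definition 1.** The system is *correct* at time $t$ if $y_i(t)=\mathrm{MAX}(t)$ for all agents present. An algorithm is *$\epsilon$-correct* if, whenever the composition stops changing, $\limsup_t\mathbb P(\text{not correct at }t)\le\epsilon$. It is *eventually correct* if, in the same situation, there is almost surely a time $T^*$ from which the system is always correct.

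We call a time interval *calm* if it contains no arrival and at most one departure. Unless stated otherwise, $N$ is the number of agents at the end of the interval considered.

## IV. Spurious resets are tolerated

### A. Algorithm description

Agent $i$ keeps a *weight* $w_i$, which serves as its clock, and a list $Y_i$ of *records* (value, stamp). A record is deleted when the weight exceeds its stamp by more than a factor $\Theta_i$. The estimate $y_i$ is the largest value in $Y_i$.

The threshold $\Theta_i$ depends on a size estimate $\hat N_i$. This estimate is the inverse of the smallest label in a second list $\Lambda_i$ of *entries* (label, age). Below, $A\ge2$ is a sufficiently large constant that depends only on $\eta$.

> **Algorithm 1 (Joining, also used at time 0).** Agent $i$ draws a label $u_i$ uniformly in $(0,1)$. It sets $w_i=1$, $Y_i=\{(x_i,1)\}$ and $\Lambda_i=\{(u_i,0)\}$, and initializes its last $r$ *probes* to $\infty$.

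> **Algorithm 2 (UpdateSize, for agents $i,j$).**
> 1. Both record the probe $\min\{\max(k,k'):(u,k)\in\Lambda_i,\ (u,k')\in\Lambda_j\}$, with $\min\emptyset=\infty$. For $l\in\{i,j\}$, let $K_l$ be the largest of the last $r$ probes of $l$.
> 2. Form $\Lambda_i\cup\Lambda_j$, increase all ages by one, and add $(u_i,0)$ and $(u_j,0)$. Remove every entry for which another has no larger label and no larger age.
> 3. Each $l\in\{i,j\}$ keeps as $\Lambda_l$ the entries of age at most $A(K_l+1)$.

> **Algorithm 3 (Gossip, for agents $i,j$).**
> 1. Run UpdateSize.
> 2. Both adopt the weight $w=w_i+w_j$. Let $s$ be the largest power of two not exceeding $w$.
> 3. Form $Y_i\cup Y_j\cup\{(x_i,s),(x_j,s)\}$. Remove every record for which another has no smaller value and no smaller stamp.
> 4. Each $l\in\{i,j\}$ keeps as $Y_l$ the records with stamp at least $w/\Theta_l$.

In this section, $\epsilon\in(0,1/2]$ and
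$$\Theta_l=A\,(\hat N_l/\epsilon)^{1+12\gamma}.\tag{1}$$
Since $\Theta_l\ge2$, we always have $y_l\ge x_l$. The stamps in $Y_l$ never exceed $w_l$. We write $W(t)=\sum_iw_i(t)$, and $u^*$ for the smallest label of the $N$ agents.

### B. Weights and size estimates

The probability bounds in the lemmas hold conditionally on the labels and on the history before the interval considered.

A *path* on $[v,t]$ follows an agent from time $v$ to time $t$. Whenever the agent it follows interacts, the path makes a *hop* and continues with either participant. Weights never decrease along a path. With a fixed composition, $w_i(t)$ is the sum of the starting weights of all paths on $[v,t]$ that end at $i$.

The *epidemic* started from a set of agents is the set of endpoints of the paths starting there. With $N$ agents, it grows from size $k$ to $k+1$ with probability $2q_k/N$ per step, where $q_k=k(N-k)/(N-1)\ge1$.

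**Lemma 1.** *Consider a process that goes through finitely many stages in order, possibly skipping some. Each stage has a rate $q>\lambda$, and each step finishes the current stage with conditional probability at least $2q/N$. Let $h(t)$ be the product of $(1-\lambda/q)^{-1}$ over the remaining stages, with $h(t)=0$ if none remains. Then $h$ is nonincreasing,*
$$\mathbb E[h(t+1)\mid\mathcal F_t]\le(1-2\lambda/N)\,h(t),$$
*and the process lasts more than $d$ steps with probability at most $h(0)e^{-2\lambda d/N}$. For an epidemic growing from size $a$ to size $b$, the product is*
$$G(a,b)\le \frac{C\,bN}{a(N-b+1)}.$$

**Proof.** Finishing a stage multiplies $h$ by at most $1-\lambda/q$, which gives the drift. Markov's inequality gives the tail, because $h\ge1$ until the end. Finally, $-\ln(1-\lambda/q_k)\le 1/q_k+C/q_k^2$ and $1/q_k\le 1/k+1/(N-k)$. Summing over $a\le k<b$ gives the bound on $G$. $\Box$

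**Lemma 2.** *There are numbers $\mu_N\le N$, with $\mu_N\le(1+3\gamma)N/2$ for large $N$, such that the following holds if the composition is fixed from time $v$.*

*(i) $\mathbb E[W(v)/W(v+d)]\le N^\gamma e^{-d/\mu_N}$ for all $d$.*

*(ii) For $X\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all weights exceed $XW(v)$ from time $v+\mu_N\ln X+CN\ln(N/\delta)$ on.*

**Proof.** A step multiplies $W$ by $1+\zeta$, where $\zeta=(w_i+w_j)/W\le1$ has conditional mean $2/N$. Since $1/(1+\zeta)\le1-\zeta/2$, (i) always holds with $\mu_N=N$.

For large $N$, consider a block of $\ell\le\lceil\frac N2\ln N\rceil$ steps starting at time $t$. Let $I_j$ be the size reached in this block by the epidemic started from $j$, and let $I$ have the common law of the $I_j$. Then $W(t+\ell)\ge\sum_jw_j(t)I_j$. By Jensen's inequality and Lemma 1,
$$\mathbb E\Big[\frac{W(t)}{W(t+\ell)}\,\Big|\,\mathcal F_t\Big]\le\mathbb E\frac1I=\frac1N+\sum_{b=1}^{N-1}\frac{\mathbb P(I\le b)}{b(b+1)}\le C(\ln N)e^{-2\lambda\ell/N}\le N^\gamma e^{-2\lambda\ell/N}.$$
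Cutting $d$ steps into at most $1+2d/(N\ln N)$ blocks gives (i) with $\mu_N=N/(2-4\gamma)$.

By (i), $W$ exceeds $NXW(v)$ after $\lceil\mu_N\ln(2N^{1+\gamma}X/\delta)\rceil$ steps, except with probability $\delta/2$. Some weight then exceeds $XW(v)$. The epidemic started from its holder covers the system in $CN\ln(N/\delta)$ steps, except with probability $\delta/2$. This proves (ii). $\Box$

Call a time *balanced* if $\max_iw_i\le N^{\gamma-1}W$, and call an agent *heavy* if $w_i\ge W/(2N)$. Heavy agents carry at least half of $W$, so at a balanced time there are at least $N^{1-\gamma}/2$ of them.

**Lemma 3.** *If $[t-CN\ln N,t]$ is calm, then $t$ is balanced except with probability $CN^{-B-4}$.*

**Proof.** Let $z_i=w_i/W$, $S=\sum_iz_i^p$ and $f(\zeta)=(1+\zeta)^{-p}$. Let $n\in\{N,N+1\}$ be the current size. When agents with shares $a,b$ interact, $S$ becomes $S'=f(a+b)(S+a^p+b^p+2\chi)$, where $\chi=(a+b)^p-a^p-b^p$. Given the past,
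$$\mathbb ES'-S\le-S\,\mathbb E[1-f(a+b)]+\frac2n\sum_if(z_i)z_i^p+2\,\mathbb E\chi.\tag{2}$$
The first two terms on the right sum to at most $-S/n$. To see this, we use $\mathbb E(a+b)=2/n$, $p\ge30$ and the concavity of $1-f$.

- If $\max z_i\le1/8$, then $1-f(a+b)\ge2(a+b)$. The two terms are at most $-4S/n$ and $2S/n$.
- Otherwise $S\ge8^{-p}$. Separating the shares below $1/16$ gives $\sum_if(z_i)z_i^p\le16^{1-p}+(16/17)^pS\le S/4$. Also $1-f(a+b)\ge\frac34(a+b)$. The two terms are at most $-3S/(2n)$ and $S/(2n)$.

Jensen's inequality with weights $z_i$ gives $\sum_iz_i^k\le S^{(k-1)/(p-1)}$ for $1\le k\le p$. Expanding $\chi$, we get
$$2\,\mathbb E\chi\le 2^{p+2}n^{-2}S^{(p-2)/(p-1)}\le S/(2n)+Cn^{-p},$$
where the last step follows by comparing $S^{1/(p-1)}$ with $2^{p+3}/n$. Thus (2) gives $\mathbb ES'\le(1-\frac1{2n})S+Cn^{-p}$.

A departure multiplies $S$ by at most $2^p$. This is clear if the leaving share is at most $1/2$, and otherwise $2^pS\ge1$. As $S\le1$ initially, we obtain $\mathbb ES(t)\le CN^{1-p}$. At an unbalanced time $S>N^{(\gamma-1)p}$, which has probability at most $CN^{1-\gamma p}\le CN^{-B-4}$. $\Box$

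**Lemma 4.** *For every sufficiently large $A$, the following holds.*

*(i) If $[t-CN\ln N,t]$ is calm, then $\hat N_i(t)\ge1/u^*$ for all $i$, except with probability $N^{-B-2}$.*

*(ii) If the composition is fixed from time $T$, then with probability at least $1-\delta$ the lists contain only labels of present agents from time $T+CN\ln(N/\delta)$ on. From then on, $\hat N_i\le1/u^*$.*

**Proof.** Let $k_0=\lfloor\frac14\log_2N\rfloor$, $L=\lceil cN\ln N\rceil$ and $H=\lceil20c\ln N\rceil$, with $c$ chosen below. Call an interval of length $L$ *regular* if:

- every path on it has more than $k_0+r$ and at most $H$ hops;
- no agent interacts more than $H$ times;
- the epidemic started from the owner of $u^*$ covers all agents present at its end.

An interaction among $n$ agents multiplies the expectation of $\sum_{\rm paths}\theta^{\rm hops}$ by $1+2(2\theta-1)/n$, and a departure only removes paths. Taking $\theta=1/4$ and $\theta=2$, on a calm interval of length $\ell$ we get
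$$\begin{aligned}\mathbb P(\text{some path has}\le k\text{ hops})&\le2N\,4^ke^{-(\ell-1)/(2N)},\\ \mathbb P(\text{some path has}\ge k\text{ hops})&\le2N\,2^{-k}e^{6\ell/N}.\end{aligned}\tag{3}$$
The second bound also holds for the event that some agent interacts at least $k$ times, by the same exponential moment. Apply Lemma 1 to a half of the interval without a departure. Altogether, regularity fails with probability at most $CN^{2-c/2}$, with $C$ independent of $c$. We fix $c$ such that, for every $N\ge2$, all subintervals of length $L$ of $[t-4L,t]$ are regular except with probability $N^{-B-2}/2$.

*Small probes are rare.* Suppose that $[v-L,v]$ is regular. An entry of age at most $k_0$ at time $v$ was then created in this interval, in one of at most $H$ interactions of its owner. Each hop replaces a copy by at most two older copies. Hence at most $H2^{k_0+2}$ agents hold a given label with age at most $k_0$. A list has at most one entry of each age. Given the past, and given that $i$ interacts at step $v$, its probe is therefore at most $k_0$ with probability at most
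$$(k_0+1)H2^{k_0+2}/(N-1)\le N^{-1/2}$$
for large $N$.

Take a union bound over agents and starting times. The probability that all the subintervals are regular and some agent has $r$ consecutive such probes in $[t-3L,t)$ is at most $3L(N+1)N^{-r/2}\le N^{-B-2}/2$ for large $N$. Outside the exceptional events, every agent interacts more than $r$ times in each subinterval, so $K_i>k_0$ throughout $[t-2L,t]$.

Choose $A\ge H/(k_0+1)$ for all $N$, and $A\ge H$ for the finitely many $N$ that are not large. Then, for every $N$, line 3 of Algorithm 2 deletes no entry of age at most $H$ during $[t-2L,t]$.

*Proof of (i).* Let $v\in[t-L,t]$. Follow a path on $[v-L,v]$ from the owner of $u^*$ to any agent $i$. Its first hop creates the entry $(u^*,0)$. This entry, or one that dominates it, is carried along the path. Thus $i$ holds at time $v$ an entry with label at most $u^*$ and age at most $H$. Taking $v=t$ gives (i).

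*Proof of (ii).* Let $t=T+\lceil CN\ln N\rceil$. By (3), every path on $[T,t-L]$ has more than $A(H+1)$ hops, except with probability $N^{-2}$. Labels of absent agents then have age above $A(H+1)$ during $[t-L,t]$. The entries found in the proof of (i) must therefore have label exactly $u^*$. All probes in $[t-L,t)$ are thus at most $H$, so $K_i(t)\le H$ for all $i$. The last interaction of each agent has then deleted all absent labels.

This attempt succeeds with probability at least $1-1/N$ from any state, and absent labels cannot reappear. Making $\lceil\ln(1/\delta)/\ln N\rceil$ attempts proves (ii). $\Box$

### C. Correctness and recovery time

In Lemmas 5–7, the composition is fixed on $[t_0,t]$ and $m$ is an agent with the largest value. The interval is *$\Theta$-fresh* if, for every agent $i$, there are $v\in[t_0,t]$ and a path on $[v,t]$ from $m$ to $i$ with $w_i(t)\le\Theta\,w_m(v)$.

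**Lemma 5.** *If $[t_0,t]$ is $\Theta$-fresh and all thresholds used in it are at least $2\Theta$, then $y_i(t)\ge\mathrm{MAX}(t)$ for all $i$.*

**Proof.** If the path has no hop, then $i=m$. Otherwise its first hop creates a record $(x_m,s)$ with $s>w_m(v)/2$. All weights along the path are at most $w_i(t)<2\Theta s$. Hence this record, or one that dominates it, survives every hop. $\Box$

The next lemma has nearly the best exponent of $\epsilon$ for all sizes. The one after it also has nearly the best exponent of $N$.

**Lemma 6.** *For all $N\ge2$ and $\epsilon\in(0,1/2]$, an interval of length $d=\lceil\frac N{2\lambda}\ln(CN^4/\epsilon)\rceil$ is $CN^7\epsilon^{-1-2\gamma}$-fresh with probability at least $1-\epsilon$.*

**Proof.** For $v\in[t_0,t]$, define *wave $v$* as follows. Run an epidemic from an agent of largest weight at time $v$ until it covers the system, and then do the same from $m$. If the wave is complete at time $t$, every agent is reached by a path that starts at $m$ with weight at least $W(v)/N$.

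Let $h$ be the function of Lemma 1 for this wave, so that $h(v)\le CN^4$. Use primes for the next time. Since $h'\le h$ and $W'\ge W$, we have $W'h'\le Wh'+(W'-W)h$. Given the past,
$$\mathbb E[W'h']\le\Big(1-\frac{2\lambda}N+\frac2N\Big)Wh=\Big(1+\frac{2\gamma}N\Big)Wh.$$
It follows that
$$\mathbb P\big(\text{wave }v\text{ is incomplete at }t\text{ and }W(t)>XW(v)\big)\le CN^4e^{2\gamma d/N}/X.$$
Choose $X$ so that the right side equals $\epsilon/(2d)$. We have $d\le CN(N^4/\epsilon)^{\gamma/2}$ and $e^{2\gamma d/N}\le C(N^4/\epsilon)^{\gamma/\lambda}$, so $X\le CN^6\epsilon^{-1-2\gamma}$.

With probability at least $1-\epsilon$, wave $t_0$ is complete and none of the above events occurs for $t_0<v\le t$. Wave $t$ is incomplete, so for some $v$, wave $v-1$ is complete and wave $v$ is not. Then $w_i(t)\le XW(v)\le2XW(v-1)$ for all $i$, and the interval is $2NX$-fresh. $\Box$

**Lemma 7.** *Let $N$ be large, $N^{-7/\gamma}\le\epsilon\le1/2$, and $t-t_0=d=\lceil\frac N{2\lambda}\ln(N^{2+2\gamma}/\epsilon)\rceil$. The probability that $[t_0,t]$ is balanced throughout but not $(N/\epsilon)^{1+10\gamma}$-fresh is at most $\epsilon/2$.*

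**Proof.** Note that $d\le CN\ln N$. All exceptional events below are intersected with the event that the interval is balanced throughout.

(a) *Growth of $W$.* At a balanced time $\zeta\le2N^{\gamma-1}$, so $(1+\zeta)^p\le1+(1+\gamma)p\zeta$. Until balance fails, the conditional mean of $W^p$ thus grows by a factor of at most $e^{2p(1+\gamma)/N}$ per step. By Markov's inequality, except with probability $(d+1)^2N^{-\gamma p}$,
$$W(v')\le N^\gamma e^{2(1+\gamma)(v'-v)/N}\,W(v)\qquad\text{for all }t_0\le v\le v'\le t.\tag{4}$$

(b) *Waves reach most agents quickly.* Consider the at most $C\ln N$ grid times $v\in\{t_0,t_0+N,\dots\}$ in the interval. Wave $v$ now runs an epidemic from the heavy agents at time $v$ until it reaches $m$, and then a second epidemic from $m$. Let $U_v(\cdot)$ be the set of agents not yet reached by the second epidemic. Every agent outside $U_v$ is reached by a path that starts at $m$ with weight at least $W(v)/(2N)$.

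Let $\beta=2^{-p}\le\gamma/2$ and $b=\lceil(1-\beta)N\rceil$. We apply Lemma 1 to three groups of stages:

- the first epidemic grows to size $b$, with product at most $CN^\gamma$;
- it reaches $m$, with rate $1-\beta$ and factor at most $C$;
- the second epidemic grows to size $b$, with product at most $CN$.

If $m$ is reached early, the stages in between are skipped. With $d_1=\lceil\frac N{2\lambda}\ln(N^{1+2\gamma}/\epsilon)\rceil$, each wave with $v+d_1\le t$ satisfies $|U_v(v+d_1)|\le\beta N$ except with probability $C\epsilon N^{-\gamma}$. Using $G(1,N)\le CN^2$ for the last group shows that $U_{t_0}(t)=\emptyset$ except with probability $C\epsilon N^{-\gamma}$.

(c) *Agents missed by a wave have slow clocks.* Let $\Phi=\sum_{i\in U_v}w_i^p$. An agent of $U_v$ that meets an agent outside $U_v$ leaves the sum. If two agents of $U_v$ meet, their contribution becomes $2(w_i+w_j)^p\le2^p(w_i^p+w_j^p)$. Once $|U_v|\le\beta N$, we therefore have
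$$\mathbb E\Phi'-\Phi\le\frac2N\Big(2^p\,\frac{|U_v|-1}{N-1}-1\Big)\Phi\le0.$$
Let $v^+=\min(t,v+d_1)$. Except with probability $N^{1-\gamma p}$, every $i\in U_v(t)$ satisfies $w_i(t)\le N^\gamma\max_jw_j(v^+)$. This is trivial if $v^+=t$, and otherwise follows from Markov's inequality for $\Phi$. Balance and (4) then give
$$w_i(t)\le N^{3\gamma-1}e^{2(1+\gamma)d_1/N}W(v)\le CN^{3\gamma-1}(N/\epsilon)^{1+5\gamma}W(v),\qquad i\in U_v(t).\tag{5}$$

(d) *Conclusion.* For large $N$, the exceptional probabilities sum to at most $\epsilon/2$. Outside these events, fix $i$ and let $v$ be the last grid time with $i\notin U_v(t)$. It exists because $U_{t_0}(t)=\emptyset$. If $v+N\le t$, apply (5) to wave $v+N$. Otherwise use $w_i(t)\le N^{\gamma-1}W(t)$. In both cases, (4) yields
$$w_i(t)\le CN^{4\gamma-1}(N/\epsilon)^{1+5\gamma}W(v)\le(N/\epsilon)^{1+10\gamma}\,\frac{W(v)}{2N}.$$
Wave $v$ supplies the required path. $\Box$

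**Theorem 1.** *Let $\epsilon\in(0,1/2]$ and use Algorithms 1–3 with threshold (1). Suppose that the composition is fixed from time $T$, with $N\ge2$ agents.*

*(a) Whatever the earlier arrivals and departures, and for every $\delta\in(0,1)$, the system is correct at time $T+d$ with probability at least $1-\epsilon-\delta$ whenever*
$$d\ge\Big((1+\eta)\frac N2+C\Big)\ln\frac1\epsilon+CN\ln\frac N\delta .$$
*In particular, the algorithm is $\epsilon$-correct.*

*(b) Suppose also that $T\ge CN\ln N$, and that the only change in $[T-CN\ln N,T]$ is one departure at step $T-1$. Then the system is correct at time $T+d$ with probability at least $1-\epsilon-CN^{-\gamma}$ whenever*
$$d\ge(1+\eta)\Big(N\ln N+\frac N2\ln\frac1\epsilon\Big).$$

**Proof.** Let $t=T+d$. We bound separately the probabilities that some estimate is too small and that some estimate is too large.

*Estimates that are too small.* Suppose first that $N$ is large and $\epsilon\ge N^{-7/\gamma}$, and let $d_0$ be the length in Lemma 7. We have $u^*\le N^{\gamma-1}$ except with probability $e^{-N^\gamma}$. By Lemmas 3 and 4(i), except with total probability $\epsilon/2$, all times in $[t-d_0,t]$ are balanced and have $\hat N_i\ge N^{1-\gamma}$ for all $i$. The thresholds are then at least $2(N/\epsilon)^{1+10\gamma}$. By Lemmas 5 and 7, some estimate is too small with probability at most $\epsilon$.

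Otherwise $N$ is bounded or $N^7<\epsilon^{-\gamma}$. Let $d_0$ be the length in Lemma 6. The freshness factor of that lemma is now at most $C\epsilon^{-1-3\gamma}$, with $C$ independent of $A$. For $A\ge2C$, Lemmas 5 and 6 give the same conclusion.

In both cases $d_0\le\frac N{2\lambda}\ln\frac1\epsilon+CN\ln N$. For large $N$, we also have $d_0\le(1+3\gamma)\frac N2\ln(N^2/\epsilon)$. Part (b) is vacuous for bounded $N$. Thus, in both parts, $t-d_0\ge T$ and the calm intervals required by Lemmas 3 and 4(i) are available.

*Estimates that are too large, part (a).* Call a record *outdated* if its value exceeds $\mathrm{MAX}(T)$. No such record is created after $T$. Let $v=T+\lceil CN\ln(N/\delta)\rceil$. Except with probability $2\delta/3$, the conclusion of Lemma 4(ii) holds from time $v$ and $u^*\ge\delta/(3N)$. All later thresholds are then at most
$$X=A\big(3N/(\delta\epsilon)\big)^{1+12\gamma}.$$
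Outdated stamps are at most $W(v)$. An agent whose weight exceeds $XW(v)$ has interacted since $v$, and therefore holds no outdated record. Lemma 2(ii), with failure probability $\delta/3$, now gives (a).

*Estimates that are too large, part (b).* Each assertion below fails with probability at most $CN^{-\gamma}$. The smallest label of the $N+1$ agents present before the departure is at least $N^{-1-\gamma}$. By Lemma 4(ii), applied to these agents, all thresholds after $T$ are at most
$$\Theta^*=A(N^{1+\gamma}/\epsilon)^{1+12\gamma}.$$
By Lemma 3, all weights and stamps at time $T$ are at most $R=N^{\gamma-1}W(T)$.

Let $X=4N^\gamma\Theta^*$ and $d_2=\lceil\mu_N\ln(N^{2\gamma}X)\rceil$. By Lemmas 2(i) and 3, $W(T+d_2)\ge XW(T)$ and time $T+d_2$ is balanced. At least $N^{1-\gamma}/2$ agents then have weight at least $2\Theta^*R$. The epidemic started from them has product at most $CN^{1+\gamma}$ in Lemma 1, so it covers the system within $d_3=\lceil\frac{1+2\gamma}{2\lambda}N\ln N\rceil$ steps. Every weight then exceeds $\Theta^*R$, and no outdated record remains. For large $N$,
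$$d_2+d_3\le(1+25\gamma)\frac N2\ln\frac{N^2}\epsilon,$$
which proves (b). $\Box$

**Remark 1.** The list $Y_i$ has at most $1+\log_2\Theta_i$ records, and $\Lambda_i$ has at most $A(K_i+1)+1$ entries. After the transient, both therefore have length $O(\ln(N/\epsilon))$ at any given time with probability $1-O(1/N)$. The labels are real numbers, however, and the weights are integers bounded only by $2^t$. We make no claim of memory optimality.

## V. Spurious resets must stop

### A. Algorithm description

To make the error probabilities summable over time, we let the threshold grow. A growing timeout is suggested, without analysis, in [1]. We keep Algorithms 1–3 and replace (1) by
$$\Theta_l=\hat N_l^{\,4B}\,(2+\ln w)^{1+4\gamma}.\tag{6}$$
Lemmas 1–7 do not depend on the formula for the threshold.

### B. Eventual correctness

**Theorem 2.** *Algorithms 1–3 with threshold (6) are eventually correct. If the composition is fixed from time $T$, with $N$ agents, then with probability at least $1-C/N$ the system is correct at all times*
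$$t\ge T+(1+\eta)\frac N2\ln(T+2)+CN\ln N .$$

**Proof.** Let $E_n$ be the event that some estimate is too small at time $T+n$, and let $n_0=CN^{9/\gamma}$.

*Late times.* Let $n\ge n_0$. By Lemma 2(ii), all weights exceed $e^{n/(8N)}$ from time $T+n/2$ on, except with probability $n^{-2}$. Apply Lemma 6 with $\epsilon=n^{-1-\gamma}$ to the interval ending at $T+n$, whose length is at most $n/2$. By the choice of $n_0$, the thresholds in it are at least
$$\big(n/(8N)\big)^{1+4\gamma}\ge2CN^7n^{(1+\gamma)(1+2\gamma)},$$
where $C$ is the constant in the freshness factor of that lemma. Lemma 5 gives $\mathbb P(E_n)\le2n^{-1-\gamma}$. Hence almost surely only finitely many $E_n$ occur, and $\sum_{n\ge n_0}\mathbb P(E_n)\le C/N$.

*Early times.* For the quantitative claim we may assume that $N$ is large, so that $n_0\le N^{B-1}$. We have $u^*\le N^{-1/2}$ except with probability $e^{-\sqrt N}$. By Lemma 4(i), all thresholds in $[T+CN\ln N,\,T+N^{B-1}]$ are at least $N^{2B}$, except with probability $C/N$. This exceeds twice the freshness factor of Lemma 6 for $\epsilon=N^{-B}$. By Lemma 5 and a union bound, no $E_n$ with $CN\ln N\le n\le N^{B-1}$ occurs, except with probability $C/N$.

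*Outdated records.* Let $v\ge T$ be a time at which the lists contain only labels of present agents. If outdated records remain, let $\bar s$ be their largest stamp. The largest weight at most doubles in each step, so $\bar s\le\min(2^T,W(v))$. An agent that later obtains a weight $\xi\bar s$, with $\xi\ge1$, deletes all outdated records if
$$\xi>(u^*)^{-4B}(2+T+\ln\xi)^{1+4\gamma}.$$
Now $2+T+\ln\xi\le(T+2)(1+\ln\xi)$ and $(1+\ln\xi)^{1+4\gamma}\le C\xi^\gamma$. The condition therefore holds for all
$$\xi>X:=C\big((u^*)^{-4B}(T+2)^{1+4\gamma}\big)^{1/\lambda}.$$
By Lemmas 4(ii) and 2(ii), almost surely such a time $v$ exists and all weights tend to infinity. Together with the bound for late times, this proves eventual correctness.

For the time bound, use both lemmas with $\delta=1/N$, and note that $u^*\ge N^{-2}$ except with probability $1/N$. Outdated records then disappear within $\mu_N\frac{1+4\gamma}\lambda\ln(T+2)+CN\ln N$ steps after $T$. For large $N$, this is within the stated bound. $\Box$

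**Remark 2.** The proof of eventual correctness uses only that the $\hat N_i$ are at least 1 and eventually bounded. Setting $\hat N_i=1$ and omitting the labels thus gives a deterministic, anonymous and eventually correct algorithm. The labels serve only to obtain the time bound.

## VI. Faster recovery is impossible

We now consider any algorithm in the model of Section III. It may use identifiers, unlimited memory and the exact initial size.

Take $N+1\ge3$ agents, among which $m$ alone holds the largest value. In the *static system*, nobody joins or leaves. Suppose instead that $m$ leaves after $T$ interactions. Let $D(T)$ be the least $d$ such that the system is correct after $d$ further interactions with probability at least $1/2$, with $D(T)=\infty$ if there is none.

**Theorem 3.** *(a) If the algorithm is $\epsilon$-correct with $0<\epsilon\le1/100$, then for all sufficiently large $T$,*
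$$D(T)\ge N\ln N+\frac{N-1}2\ln\frac1\epsilon-8N.$$

*(b) If the algorithm is eventually correct, then for every $\eta\in(0,1)$,*
$$D(T)\ge(1-\eta)\frac{N-1}2\ln T$$
*for all $T$ outside a set of density zero.*

**Proof.** In the static system, $m$ is idle at each step with probability $\rho=\frac{N-1}{N+1}\ge e^{-2/(N-1)}$. We couple the two systems by deleting the interactions of $m$ after time $T$, and using the same random bits in the remaining ones. The remaining pairs are uniform and independent of the positions of the deleted ones. If $m$ is idle for $d=D(T)$ steps, the other agents have the same states in both systems. Hence
$$\mathbb P(\text{the static system is not correct at }T+d)\ge\rho^d/2.\tag{7}$$

(a) Take $T$ so large that the static error probability is at most $2\epsilon$ from time $T$ on, and assume that $d=D(T)$ is finite. By (7), $d\ge\frac{N-1}2\ln\frac1{4\epsilon}$. This suffices for $N<200$.

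Let $N\ge200$. The duration of an epidemic among $N+1$ agents is a sum of independent geometric variables with means $\frac N2(\frac1k+\frac1{N+1-k})$, for $1\le k\le N$. Its mean is at least $N\ln N$ and its variance is at most $2N^2$. By Chebyshev's inequality, it exceeds $N\ln N-4N$ with probability at least $7/8$.

Set $\ell=\min(d,\lfloor N\ln N\rfloor-5N)$ and $s=d-\ell$. Condition on $m$ being idle during the first $s$ steps after $T$, and consider three events.

- The system without $m$ is correct after its $d$ interactions. This has probability at least $1/2$.
- The epidemic started from $m$ at time $T+s$ is incomplete at time $T+d+N$. This has probability at least $7/8$.
- Agent $m$ interacts at most $N$ times between these two times. By Markov's inequality, this has probability at least $1-2(\ln N)/N\ge7/8$.

All three hold with probability at least $1/4$. In that case, the $d$-th interaction after $T$ that does not involve $m$ is completed at a stopping time $\sigma\in[T+d,T+d+N]$. At time $\sigma$, an agent outside the epidemic has the same state as in the system without $m$. Its estimate is therefore wrong in the static system.

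Given the history up to $\sigma$, a wrong agent stays idle until $T+d+N$ with probability at least $\rho^N\ge1/9$. Thus $2\epsilon\ge\rho^s/36$, and
$$s\ge\frac{N-1}2\ln\frac1{72\epsilon}>0.$$
Since $s>0$, we have $\ell=\lfloor N\ln N\rfloor-5N$. Adding $s$ and $\ell$ proves (a).

(b) Choose $T_0$ such that, with probability at least $3/4$, the static system is correct at all times from $T_0$ on. Let $J$ be the set of $T\in[T_0,M]$ that violate the claimed inequality. For $T\in J$, let $F_T$ be the event that, in the static system:

- all estimates are correct throughout $[T_0,T]$;
- $m$ is idle during the next $D(T)$ steps;
- the other agents then all estimate $\max_{i\ne m}x_i$.

By the coupling, $\mathbb P(F_T)\ge\rho^{D(T)}(\frac12-\frac14)\ge M^{\eta-1}/4$. On $F_T$, the first error after $T_0$ occurs in $(T,T+D(T)]$. Since $D(T)\le N\ln M$ on $J$, each outcome belongs to at most $N\ln M$ of these events. Hence $|J|\le4NM^{1-\eta}\ln M=o(M)$. $\Box$

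## VII. Discussion and Conclusion

We have given two MAX-consensus algorithms for open systems on complete graphs that need neither announcements nor a size bound, together with lower bounds that match their leading constants. The questions of [1] have the following answers.

*Spurious resets.* By (7), every algorithm that recovers from a departure errs with positive probability in a static system. The number of such errors can nevertheless be made almost surely finite, by Theorem 2.

*Slowdown.* Ignorance of the size forces no slowdown. For a single departure after a quiet period, it does not even affect the leading constants, by Theorems 1(b) and 3(a). A slowdown is forced by the requirement that errors stop, even when the size is known. For large $N$, it amounts to about $\frac N2\ln T$ steps, by Theorems 2 and 3(b).

After an arbitrary history, Theorem 1(a) gives the optimal coefficient of $\ln(1/\epsilon)$ for large $N$, but only the order of the term $N\ln N$. Its best constant in that setting remains open. So do the memory needed to attain the optimal constants and the extension to other graphs.
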